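# QAOA Attains the Light-Cone Exponent on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a long ring, the optimized depth-$p$ Quantum Approximate Optimization Algorithm (QAOA) leaves exactly a fraction $1/(2p+2)$ of the edges uncut. The known proofs rely on free fermions. We show that the exponent survives in two dimensions. For unweighted MaxCut on the $M\times M$ torus, with $M$ even and $M\ge 2p+2$, the optimal expected uncut fraction of standard QAOA lies between $1/(2p+2)$ and $C_\eta\,p^{-1+\eta}$ for every $\eta>0$. The lower bound is a known locality argument. The upper bound is a construction in which the two global QAOA pulses create a dilute gas of programmable machines, which divide the lattice among themselves and order it. We do not remove $\eta$ or determine a leading constant.

## I. Introduction

A circuit of depth $p$ correlates spins only over distances of order $p$. It must therefore leave domain walls when it tries to order a large lattice. QAOA faces a further restriction: each of its $2p$ pulses acts identically on every site or on every edge. How much does this second restriction cost?

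On the ring the answer is known. Farhi, Goldstone and Gutmann (FGG) conjectured that the optimal approximation ratio is $(2p+1)/(2p+2)$ [1]. Kol, Ben-Shahar, Sulimany and Englund [2] and, independently, Marwaha [3] proved it. Both proofs split the chain into two-level momentum modes [4] and apply quantum signal processing.

No such reduction is known on the square lattice. To our knowledge it has not even been proved there that the ratio tends to $1$ when the system size goes to infinity before the depth.

We prove that it does, with the best possible exponent: on large even square tori the optimal ratio is $1-p^{-1+o(1)}$. The ansatz is the standard one, with no extra qubits, measurements, boundaries or site-dependent angles. The constants are very large, so the result concerns the expressive power of QAOA and does not give a practical schedule.

## II. QAOA and the torus of disagrees

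### A. The algorithm and the benchmark

Place a qubit on each site of $(\mathbb Z/M)^2$, with $M$ even. For an edge $e=uv$ write $Z_e=Z_uZ_v$, and put
$$H_C=\sum_e Z_e,\qquad B=\sum_v X_v .$$
The QAOA state is
$$e^{-i\beta_pB}e^{-i\gamma_pH_C}\cdots e^{-i\beta_1B}e^{-i\gamma_1H_C}|+\rangle^{\otimes M^2}.$$
Let $\varepsilon_p$ be the minimum over the angles of the expected fraction of uncut edges. The optimal approximation ratio is $1-\varepsilon_p$. For $M\ge2p+2$ the light cone of an edge is the same as in $\mathbb Z^2$, so the value at given angles does not depend on $M$.

Conjugation by $X$ on one sublattice reverses $H_C$ and fixes $B$ and the initial state. We therefore work with the ferromagnet, and call an edge *violated* when $Z_e=-1$.

### B. The locality bound and the open gap

The twisting argument of Ref. [5] (see also [6]) applies directly. Take $M=2p+2$ and reverse the couplings on one column of horizontal edges. Inside each light cone this is a gauge transformation, so every edge keeps its violation probability. Each row is now frustrated and contains a violated edge. Hence $\varepsilon_p\ge1/(2p+2)$. What has been missing is a schedule that comes close to this bound.

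## III. Result

**Theorem.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $p\ge1$ and all even $M\ge2p+2$,*
$$\frac1{2p+2}\le\varepsilon_p\le C_\eta\,p^{-1+\eta}.$$

Thus the depth needed for ratio $1-\varepsilon$ on arbitrarily large even tori is $\varepsilon^{-1+o(1)}$.

The construction has three ingredients.

1. Commutators of the two pulses can detect a loop of correlated bonds, called a *head*, and apply gates at chosen positions next to it.
2. A circuit of small depth creates heads at sparse random positions.
3. Two heads can move one another. Such mobile pairs compute a Voronoi partition and fill it with aligned spins.

*Conventions.* Fix a small $\delta>0$ and let $L$ be large in terms of $\delta$. Let $t$ be a power of two with $L^\delta\le t<2L^\delta$. Constants in $O(\cdot)$ and exponents in $\mathrm{poly}(t)$ do not depend on $\delta$. Distances are $\ell^1$ distances, and an edge is located at its midpoint. The unit vectors are $\hat x$ and $\hat y$.

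We construct a circuit of depth at most $C_\delta L^{1+c_0\delta}$, with $c_0$ an absolute constant. When $10^4L\le M\le L^{1+O(\delta)}$, its expected violated fraction is at most $L^{-1+O(\delta)}$. The theorem follows by taking $L=\lfloor p^{1/(1+2c_0\delta)}\rfloor$ and $M=4p$, and padding with zero angles.

## IV. The proof

### A. A Clifford structure

Up to phase, a Pauli string is $X^fZ^g$. We identify its *$X$-part* $f$ and its *$Z$-part* $g$ with elements of $\mathbb F_2[x^{\pm1},y^{\pm1}]$. Let $\partial e$ be the sum of the endpoints of $e$, and put
$$a=x+x^{-1}+y+y^{-1},\qquad V=e^{-i\pi H_C/4}e^{-i\pi B/4}.$$
Conjugation by $V$ sends $(f,g)$ to $(f+g,\;g+a(f+g))$.

Define $P_{-1}=0$, $P_0=1$, $P_{n+1}=aP_n+P_{n-1}$ and $T_n=P_n+P_{n-1}$. By induction,
$$\begin{aligned}A_{s,z}&:=V^sX_zV^{-s}\ \sim\ (T_{s-1},\,aP_{s-1})\,z,\\ Q_{r,e}&:=V^rZ_eV^{-r}\ \sim\ (P_{r-1},\,T_r)\,\partial e .\end{aligned}\tag{1}$$
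Strings in the same family and with the same first index commute. Write $A_s=\sum_zA_{s,z}$. A bar denotes conjugation by $e^{-i\pi B/4}$, which turns $Z$ into $\pm Y$.

The addition formula $P_{m+n}=P_mP_n+P_{m-1}P_{n-1}$ gives $P_{2n-1}=aP_{n-1}^2$. So $P_{r-1}=a^{r-1}$ when $r$ is a power of two.

*Tips.* The $X$-part of $A_{s,z}$ lies within distance $s-1$ of $z$ and contains the four axis points at that distance. Its $Z$-part lies within distance $s$ and contains the four *tips* $z\pm s\hat x$, $z\pm s\hat y$. If $s$ is a power of two, the $Z$-part is $a^sz$, which consists of the tips alone.

*Droplets.* Let $r$ be a power of two. Since $a=x^{-1}(1+xy)(1+x/y)$, the set $a^{r-1}$ consists of all sites at odd distance at most $r-1$ from the origin. The $X$-part of $Q_{r,e}$ is therefore the solid set of sites within $r-1$ of an endpoint of $e$.

Let $\Gamma_r(e)$ be the edge boundary of this set, the *loop* of size $r$. It has $8r-2$ edges, whose midpoints lie on the diamond of radius $r$ about $e$. The string $Q_{r,e}$ anticommutes with $Z_{e'}$ exactly when $e'\in\Gamma_r(e)$.

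*Overlaps.* Two distinct loops of size $r$ share at most two sides, so at most $4r+O(1)$ edges. The same bound holds for the part of a loop within distance $O(1)$ of a loop of size at least $2r$ or at most $r/2$.

### B. From commutators to circuits

A *primitive* is $B$ or $H_C$ conjugated by $\mathrm{poly}(t)$ QAOA layers. An *expression* is a real linear combination of nested commutators $i[\cdot,\cdot]$, each involving $O(1)$ primitives. It may have $\mathrm{poly}(t)$ terms, with coefficients at most $\mathrm{poly}(t)$.

**Lemma 1.** *If $H$ is an expression and $|\theta|\le\pi$, then $e^{-i\theta H}$ is within $L^{-3}$ in operator norm of a QAOA circuit of depth $C_\delta\,\mathrm{poly}(t)$.*

*Proof.* Let $d$ be a common multiple of the degrees of the commutators. Group commutators give a product $R(\tau)$ of $\mathrm{poly}(t)$ exponentials of primitives such that, as a formal series,
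$$R(\tau)=\exp(-i\tau^dH+\tau^mE+\cdots),\qquad m>d.$$
Replace it by $R(\alpha\tau)R(\beta\tau)^{-1}R(\alpha\tau)$, where $\beta=2^{1/m}\alpha$ and $\alpha^d(2-2^{d/m})=1$. This keeps the leading term and cancels $E$. Repeat $k\ge d$ times.

The generator $G=iR'R^\dagger$ is a sum of conjugated primitives. Its local terms have range, norm and number per site at most $C_k\,\mathrm{poly}(t)$. A $\tau$-derivative either differentiates a coefficient or takes a commutator with another such sum. Hence $\|G^{(k)}\|\le C_kM^2t^{c(k+1)}$ for $\tau\le1$, with $c$ absolute. Taylor's theorem gives
$$\|R(\tau)-e^{-i\tau^dH}\|\le C_kM^2(t^c\tau)^{k+1}.$$
Use $O(t^{2cd})$ steps with $\tau\le t^{-2c}$, inverted if $\theta<0$, and choose $k$ large in terms of $\delta$. ∎

### C. The keystone

Fix a constant $\mu\in(0,1]$, a QAOA circuit $W$ of bounded depth, and a power of two $r=\Theta(t)$. We call $(W,\mu,r)$ a *type*. Put $b_e=WZ_eW^\dagger$, and let $m_e$ be the average of $b$ over $\Gamma_r(e)$. A *configuration* is a joint eigenspace of the $b_e$.

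A *sign pattern* is the change in the $b_e$ caused by a product of at most $n_0$ strings $W\sigma W^\dagger$. Here $\sigma$ is any $X_v$, $Q_{r,e}$, $A_{s,z}$ or $\bar A_{s,z}$ with $s\le r$. The constant $n_0$ is fixed below, so there are $L^{O(1)}$ sign patterns.

- An edge $e$ is a *head* if $|m_e|\ge0.9\mu$.
- It is *quiet* if $|m_e|<0.7\mu$ after every sign pattern.
- A configuration is *clean* if every edge is a head or quiet, and the heads are at least $10^4r$ apart.

Let $e_0$ join $(0,0)$ to $(1,0)$. The *frames* of $e$ are the four lattice symmetries $g$ that take $e_0$ to $e$. Its *arms* are the four squares $g\Omega$, where $\Omega=[r,200r]^2$.

**Lemma 2.** *Let $\sigma$ be $X_v$ or $Z_{e'}$, supported in $\Omega$. There is an expression that acts on every clean configuration as*
$$\sum_{\text{heads }e}\ \sum_{\text{frames }g\text{ of }e}g(\sigma).\tag2$$

*Proof.* We first take $W=1$.

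*Step 1: detecting heads.* We have
$$e^{i\alpha H_C}Q_{r,e}e^{-i\alpha H_C}=e^{2i\alpha(8r-2)m_e}Q_{r,e}.$$
Let $\chi$ be the indicator of $|m|\ge0.7\mu$. Let $\phi$ be a real odd function of size $O(r)$ that vanishes where $\chi$ does. By discrete Fourier inversion in $\alpha$, the operators
$$G=\sum_e\chi(m_e)Q_{r,e},\qquad G'=\sum_e i\phi(m_e)Q_{r,e}$$
are real combinations of $O(r)$ primitives.

Fix a clean configuration with head set $\mathcal H$. On any configuration reached from it by at most $n_0-2$ strings, the terms with $e\notin\mathcal H$ contribute nothing to $[G,G']$. Terms of different heads commute. Since $Q_{r,e}$ reverses $m_e$, on these configurations
$$\tfrac i2[G,G']=\sum_{e\in\mathcal H}\phi(m_e).\tag3$$
The final expression will have bounded degree. We take $n_0$ larger than that degree, so that (3) may be substituted throughout. The heads are far apart, and we describe the remaining steps for the head $e_0$.

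*Step 2: filtering.* Call an operator *available* once we have an expression for it. Let $F$ be an available sum of commuting Pauli strings. Let $H$ be an available sum of strings, each of which anticommutes with $O(1)$ terms of $F$.

If a string $\sigma$ anticommutes with $F_1,\dots,F_k$, then $[F,\sigma]=2(F_1+\dots+F_k)\sigma$. The eigenvalues of $F_1+\dots+F_k$ have the parity of $k$. An even polynomial of bounded degree in $\mathrm{ad}_F$ therefore keeps exactly the strings with $k$ odd. We call this *filtering $H$ by $F$*.

Write $X(U)=\sum_{v\in U}X_v$ and $Z(E)=\sum_{e\in E}Z_e$. Filtering $Z(E)$ by $X(U)$ keeps the edges with exactly one endpoint in $U$. Filtering $X(U)$ by $Z(E)$ keeps the sites of odd degree in $E$.

*Step 3: isolating sites.* Put $\Gamma=\Gamma_r(e_0)$. With $\phi(m)=(8r-2)m\chi(m)$, the operator (3) equals $Z(\Gamma)$ as long as $|m_{e_0}|\ge0.7\mu$. We use it as $Z(\Gamma)$ and justify this in Step 5.

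Let $s=\kappa r$, where $\kappa$ is a small power of $1/2$. All sets below are symmetric under the two reflections that fix $e_0$. We list only sites with positive first coordinate.

1. Filter $B$ by $Z(\Gamma)$. The odd-degree sites form $a^r\partial e_0$, which is $U_0=\{(r,0),(r+1,0),(1,\pm r)\}$.
2. Filter $Z(\Gamma)$ by $X(U_0)$. This leaves the edges from $(r,0)$ to $(r,\pm1)$ and from $(1,\pm r)$ to $(1,\pm(r-1))$. Filtering $X(U_0)$ by them leaves $(1,\pm r)$. Subtraction gives $U_1=\{(r,0),(r+1,0)\}$.
3. Filter $Z(\Gamma)$ by $X(U_1)$. This leaves the set $E_1$ of edges from $(r,0)$ to $(r,\pm1)$.
4. Filter $A_s$ by $X(U_1)$ and then by $Z(E_1)$. Centres on the horizontal axis drop out by reflection symmetry. The centres $(r+1,\pm s)$ drop out because their $X$-parts miss $E_1$. What remains is $F=A_{s,(r,s)}+A_{s,(r,-s)}$.
5. Filter $B$ by $F$. This gives $(r,\pm2s)$ and $(r\pm s,\pm s)$. Of these, only $v=(r-s,s)$ and its mirror image touch $\Gamma$. Filtering $Z(\Gamma)$ by these sites leaves the edges from $v$ to $v+\hat x$ and to $v+\hat y$, with their mirror images.
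6. Only the first of these two edges survives filtering by $F$, so each is available separately. Filtering $B$ by one or both, and subtracting, gives $X_v$, $X_{v+\hat x}$ and $X_{v+\hat y}$, each summed over frames.

*Step 4: three moves.* Call $u$ *addressed* if $\sum_gg(X_u)$ is available. An edge between addressed sites is available by filtering $H_C$. We use the following moves only far from the mirror lines, where the four frames do not interact.

*Growing.* Filtering $H_C$ by $X_u$, and then $B$ by the result, gives the four neighbours of $u$. Taking common neighbours of $v+\hat x$ and $v+\hat y$ addresses $v+\hat x+\hat y$, so we have an addressed unit square. Label it $\{0,1\}^2$. Remove its sites from the neighbour sets of $(1,0)$ and $(1,1)$, leaving $\{(2,0),(1,-1)\}$ and $\{(2,1),(1,2)\}$. Exactly one edge joins these two sets. Filtering isolates it and addresses its endpoints. Repetition addresses any bounded window.

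*Hopping.* Let $n$ be a power of two and let $u$ be interior to an addressed window. Filtering $A_n$ by $X_u$ and by $Z_uZ_{u+\hat x}$ leaves $A_{n,u+n\hat x}$. In the same way we get $A_{n,u+n\hat y}$. Their common tips are $u$ and $u+(n,n)$, so filtering $B$ by both addresses $u+(n,n)$. The other diagonal directions are identical.

*Filling.* Suppose $u$ and $u'=u+2(n+n')\hat x$ are addressed, for any $n,n'\ge1$. Filter $A_n$ by $X_u$ and $\bar A_{n'}$ by $X_{u'}$. The results are supported within $2n$ of $u$ and within $2n'$ of $u'$. These balls meet only at $z=u+2n\hat x$. Exactly one string of each result reaches $z$, and the two act there as $Z$ and $Y$. Filtering each result by the other isolates these strings, and filtering $B$ by both addresses $z$. Shifting $u$ and $u'$ by one site gives the odd offsets. Columns are treated in the same way.

*Step 5: keeping the head intact.* Carry out Step 3, grow a window, and hop once by $(s/16,s/16)$. The degree of this construction does not depend on $\kappa$. Each string in it changes $O(s)$ bonds of $\Gamma$. For small $\kappa$, a configuration with $|m_{e_0}|\ge0.9\mu$ therefore keeps $|m_{e_0}|\ge0.7\mu$ at all intermediate stages.

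Let $\Pi$ project onto $|m_e|\ge0.9\mu$ for all $e\in\mathcal H$. On the range of $\Pi$, we have now addressed a window at distance about $s/8$ from the loop.

Further hops could accumulate too much change in $m_{e_0}$, so we modify the primitives. Let $\Lambda$ be (3) with $\phi(m)=\operatorname{sgn}(m)\mathbf 1[|m|\ge0.9\mu]$. Let $H$ be $B$, $A_n$ or $\bar A_n$ with $n\le s$. Each string of $H$ changes $\Lambda$ by $0$ or $\pm1$, so
$$\big(H-[\Lambda,[\Lambda,H]]\big)\Pi=\Pi H\Pi .$$
From now on use $H-[\Lambda,[\Lambda,H]]$ in place of $H$. If a filter and the strings that it keeps are disjoint from the loops, they commute with $\Pi$. Filtering then has the same result as before on the range of $\Pi$.

A bounded number of hops with $n=s/1024$ carries windows to a grid of spacing $2n$ that covers a neighbourhood of $\Omega$. These hops stay clear of the loop and of the mirror lines. Filling along rows and then along columns addresses every site of that neighbourhood, at bounded degree.

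*Step 6: general $W$.* Conjugating all primitives by $W$ gives (2) with $W\sigma W^\dagger$ in place of $\sigma$. Since $W$ has bounded depth, $W^\dagger\sigma W$ lies in the Lie algebra generated by a bounded set of nearby $X_v$ and $Z_e$. A bounded number of further commutators gives (2). ∎

### D. From rotations to gates

Lemmas 1 and 2 supply the *elementary rotations* $e^{-i\theta X_v}$ and $e^{-i\theta Z_e}$, applied at once in all arms of all heads of a chosen type. Until Sec. IV H we treat them as exact. A gate is *even* if it commutes with $\prod_vX_v$.

**Lemma 3.** *Suppose one qubit of $\Omega$, the ancilla, is in $|+\rangle$. Then any even gate on $O(1)$ other qubits of $\Omega$ can be applied, up to phase, by $\mathrm{poly}(t)$ elementary rotations. They act within distance $O(1)$ of $O(1)$ axis-parallel segments.*

*Proof.* Let site $0$ have neighbours $1,2,3$. Starting from $X_0$, take successive commutators with
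$$Z_0Z_1,\ Z_0Z_2,\ X_1,\ X_2,\ Z_0Z_3,\ X_0,\ Z_0Z_1,\ Z_0Z_2,\ X_0,\ Z_0Z_3 .$$
The result is a nonzero multiple of $X_0X_1X_2$. With the ancilla at site $2$, this acts as $X_0X_1$.

The ancilla can be brought there and back. Indeed, $e^{i\pi(YY+ZZ)/4}$ swaps $|+\rangle$ with its neighbour, up to an $X$ rotation that we undo. So all even gates on adjacent qubits can be applied, including SWAP.

Use swaps to gather the target qubits and one spare qubit. Take an even string whose $Z$-part contains qubit $1$. Commutators with the $X_j$ and $X_1X_j$ change its $X$-part arbitrarily. After $X$ is put on $j$ but not on $k$, a commutator with $Z_jZ_k$ adds $j,k$ to its $Z$-part. This gives every even string with nonempty $Z$-part.

A product of $X$'s that contains $j$ and omits the spare qubit $k$ is proportional to the commutator of $Z_jZ_k$ with such a string. Hence the generated Lie group contains all even gates on the targets. ∎

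We store classical bits in the $X$ basis. A reversible classical gate becomes even if every bit flip also flips one designated parity qubit. We also use the even *copy gate* $e^{i\pi Y_vZ_u/4}$, which sends $|+\rangle_v|z\rangle_u$ to $|z\rangle_v|z\rangle_u$ for $z\in\{0,1\}$.

### E. Creating the first heads

Let $K$ be a large constant power of two, and set
$$r_2=t,\quad r_1=Kt,\quad r_0=K^2t,\quad h=K^3t,\quad w=K^4t,\quad \ell=100L.$$
For a small constant $\lambda$, chosen before $K$, let $U=Ve^{i\lambda H_C/2}V^{r_0}$ and
$$J_e=UZ_eU^\dagger=\exp\Big(i\lambda\sum_{e'\in\Gamma_{r_0}(e)}Q_{1,e'}\Big)\,Q_{r_0+1,e}.\tag4$$
The $J_e$ commute and square to $1$. Our circuit begins with $Ue^{i\theta H_C}U^\dagger=\prod_ee^{i\theta J_e}$, where $\theta>0$ is small and $\sin^2\theta=\rho:=L^{-2}\log^2L$. This has depth $O(t)$.

For a set $S$ of edges, called *seeds*, put $|S\rangle=\prod_{e\in S}J_e|+\rangle^{\otimes M^2}$.

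*A seed is a head.* Use the type $W=e^{i\pi B/16}V$, $\mu=2\lambda$, $r=r_0$. The string $Q_{r+1,e}$ turns $|+\rangle^{\otimes M^2}$ into an $X$-basis state $|\xi\rangle$. By the recurrence, its $|-\rangle$ sites form
$$T_{r+1}\partial e=(1+a)a^r\partial e+T_{r-2}\partial e .$$
The first term lies next to the corners of the loop. The second lies within distance $r-2$ of the endpoints of $e$. At distance exactly $r-2$ it contains every second site of each side, because $\binom{r-2}k$ is odd exactly for even $k$.

In the $X$ basis, both $Q_{1,e'}$ and $b_{e'}$ flip the six outer neighbours of $e'$. Suppose $e'$ is on the loop and away from the corners. Two of the six are then consecutive sites at distance $r-2$, and the other four are farther out. So exactly one is in $|-\rangle$, and the flip lowers $B$ by $8$. Hence
$$\langle\xi|b_{e'}Q_{1,e'}|\xi\rangle=e^{8i\pi/16}=i .$$
For every $e'$ we also have $\langle\xi|b_{e'}|\xi\rangle=0$, and $\langle\xi|b_{e'}Q_{1,e''}|\xi\rangle=0$ when $e''\ne e'$. Expanding (4) in $\lambda$ gives
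$$\langle b_{e'}\rangle=\begin{cases}-\mu+O(\lambda^2)&\text{for all but }O(1)\text{ edges of the loop},\\ O(\lambda^2)&\text{off the loop}.\end{cases}\tag5$$
Fix $\lambda$ so that these error terms are below $0.01\mu$.

*The seeds are independent.* Call $S$ *good* if both of the following hold.

- **(G1)** Every $L\times L$ square contains between $1$ and $10\log^2L$ seeds.
- **(G2)** If two seeds have offset $(\Delta_1,\Delta_2)$ of length at most $10\ell$, then none of $\Delta_1$, $\Delta_2$, $\Delta_1\pm\Delta_2$ is within $t^2$ of $\ell\mathbb Z$.

**Lemma 4.** *The states $|S\rangle$ with $S$ good are orthonormal. The state $\prod_ee^{i\theta J_e}|+\rangle^{\otimes M^2}$ is within $L^{-1/2+O(\delta)}$ of their span.*

*Proof.* First, a product of one or two distinct $J_e$ has zero expectation in $|+\rangle^{\otimes M^2}$. Modulo $1+a$ we have $T_1\equiv0$ and $T_{r_0+1}\equiv P_{r_0-1}\equiv1$. So every Pauli string in the product has $Z$-part congruent to $\sum\partial e$.

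This sum has two monomials, or four of which two are adjacent. The Newton polygon of a nonzero multiple of $1+a$ has two sides parallel to each diagonal. If it has at most four monomials, they are the vertices of a tilted rectangle, and no two are adjacent. Thus no $Z$-part vanishes, which proves the claim.

Put $R=100r_0$, and call $S$ *separated* if its seeds are more than $R$ apart. Good sets are separated. For separated $S\ne S'$, the overlap $\langle S|S'\rangle$ factors over clusters of one or two seeds, so it is zero.

Let
$$\psi(\theta)=\sum_{S\text{ separated}}(i\sin\theta)^{|S|}(\cos\theta)^{2M^2-|S|}|S\rangle .$$
Differentiation gives
$$\psi'-i\sum_eJ_e\psi=-\sum_e(\tan\theta+iJ_e)\psi^e,\tag6$$
where $\psi^e$ is the part of $\psi$ in which $e\notin S$ lies within $R$ of $S$. Throughout the rotation, $\|\psi^e\|^2=O(R^2\rho)$.

Suppose $e,e'$ are more than $10R$ apart. By the same factorization, only sets with seeds within $2R$ of both edges contribute to $\langle J_e\psi^e|J_{e'}\psi^{e'}\rangle$. This overlap is therefore $O(R^4\rho^2)$. Summing over near and far pairs, the squared norm of (6) is
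$$O(R^4M^2\rho+R^4M^4\rho^2)=L^{O(\delta)}.$$
Integration shows that $\psi(\theta)$ is within $L^{-1+O(\delta)}$ of the true state.

The squared coefficients of $\psi$ are the probabilities for independent seeds of density $\rho$. Condition (G1) fails with probability $e^{-\Omega(\log^2L)}$. Condition (G2) fails with probability $O(M^2\rho^2\ell t^2)=L^{-1+O(\delta)}$. Discarding these sets finishes the proof. ∎

### F. Robots

All later heads use $W=e^{i\pi B/4}$ and $\mu=1$, so that $b_{uv}=Y_uY_v$. A *robot of size $r$* occupies three boxes. In its own coordinates they are:

- a first *module*, of half-width $2r$ and centred at $e_0$;
- a second module, of half-width $4r$ and centred at $e_0+(100r,100r)$;
- a *memory*, $[40r,60r]^2$.

The modules carry loops of sizes $r$ and $2r$. The endpoints of each loop are in the even GHZ state of the $Y$ basis, so each centre is a head. The memory contains one *sign qubit*. All other qubits of the robot are classical bits.

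Each arm has an ancilla and a *flag* bit inside its own module, at the same arm coordinates. The flag is set only in the arm that points towards the other module. Every robot gate is controlled on the flag, so the other three arms implement the identity.

Each flagged arm contains the memory, the other module, and their surroundings. The flagged arm of the second module also contains the site $(-10r,0)$, the *hand*.

*Walking.* To take a unit step, swap each box through the $|+\rangle$ sites in front of it. Each module is moved by the arm of the other. The two heads have different sizes, so a head is never read while it is being moved. A robot can halt: its steps are controlled on a *run bit*, of which each module holds a copy.

*Walking over ink.* At one stage the lattice carries thin bands of $|-\rangle$ sites, called *ink*. At most $O(r)$ of them will lie under a robot. Before a step, the robot transfers the ink from the sites it is about to cover to a sorted list in memory. Afterwards it restores the ink on the sites it has left.

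These maps and their inverses have circuits of size $r\,\mathrm{polylog}\,r$, using sorting networks. An injective map that has size-$N$ circuits in both directions can be computed reversibly in place, with $O(N)$ gates and clean work bits [16]. The memory has order $r^2$ bits, which suffices.

A step costs $\mathrm{poly}(t)$ elementary rotations.

### G. Ordering the lattice

We now give one sequence of gates, independent of $S$, and follow its ideal action on $|S\rangle$ for good $S$. Coordinates refer to a frame of a seed $q$.

*Stage 1: scouts.* Each of the four arms of each seed builds a robot of size $r_1$ near $(2r_0,2r_0)$. This region starts in $|+\rangle$, so Lemma 3 applies. Call these robots *scouts*.

*Stage 2: the survey.* The scouts walk in step. Each hand repeatedly traces a square of side $\ell$ that extends from its starting point into its own quadrant. The scout's *band* is this square's boundary, thickened to width three.

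Give each site of the band a codeword consisting of a $1$ followed by its coordinates in the scout's frame. For each of the $O(\log L)$ bit positions, the scouts make three laps. On the first they flip the band sites whose codeword has a $1$ there. On the second they record the sites whose value differs from their own bit. On the third they flip the same sites again, erasing all ink.

By (G2), bands avoid the supports of all the seeds' operators $J_e$. They meet only in transversal crossings of two bands. Scouts of different seeds also stay far apart: a close approach would put one of $\Delta_1$, $\Delta_2$, $\Delta_1\pm\Delta_2$ within $O(t)$ of $\ell\mathbb Z$. Scouts of the same seed stay in different quadrants.

At a crossing, a scout learns the foreign coordinates of a $3\times3$ block. These determine the foreign frame and its seed. Every other seed within $10L$ has a band that crosses the scout's band, namely the one in the same quadrant direction. So the scout learns the positions of all these seeds. By (G1), the records and all computations on them have polylogarithmic size.

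*Stage 3: workers.* Define the *cell*
$$\mathcal C(q)=\{v:\ |v-q'|\ge|v-q|+w\ \text{ for all seeds }q'\ne q\}.$$
Distinct cells are at least $w$ apart. A cell is closed under moving one coordinate towards $q$. By (G1) it lies within $3L$ of $q$, so it is determined by the survey.

For $k=1,2,\dots$, let $x_k$ be the largest $i$ with $(i,(k+1)h)\in\mathcal C(q)$. The scout walks upwards and halts before the first $k$ for which $x_k$ is undefined or smaller than $h$.

For each earlier $k$ it builds a robot of size $r_2$, a *worker*, at distance $150r_1$ to the right of its first head. The worker's hand is on row $(k+\frac12)h$. The scout gives it the number $x_k$ and copies its own sign qubit into the worker's.

*Stage 4: the sweep.* The workers walk right until their hands reach column $h$. Then they repeat the following cycle in step. Worker $k$ moves its hand over the rows $kh\le j<(k+1)h$, copies its sign once into each of these sites, returns to the middle row, and steps right. It halts after column $x_k$.

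A worker's boxes lie to the right of its hand, so it walks only through $|+\rangle$ sites. Workers of one scout stay at least $h/2-1$ apart. In Stages 3 and 4, all robots stay within distance $2h$ of their own cells. Since $K$ is large, heads of the type being read are at least $10^4r$ apart in all four stages.

*The count.* Two adjacent swept sites carry copies of the same sign qubit, so their edge is not violated.

Let $q$ be a nearest seed to a site $v$. Then $v$ is swept unless it is within $h+1$ of an axis through $q$, or another seed $q'$ satisfies $|v-q'|-|v-q|<w+2h$. By (G2), the offset of such a pair obeys $\big||\Delta_1|-|\Delta_2|\big|>t^2$. If, say, $|\Delta_1|$ is the larger, these near-ties occupy $O(w)$ sites in each row. Each pair therefore loses $O(wL)$ sites, and so does each pair of axes.

By (G1) there are $O(M^2L^{-2}\log^4L)$ relevant pairs. Hence every ideal final state lies in the subspace $\mathcal E$ spanned by the $Z$-basis states whose violated fraction is at most
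$$O(t\log^4L/L)=L^{-1+O(\delta)}.\tag7$$
The program uses $L\,\mathrm{poly}(t)$ elementary rotations.

### H. The circuit follows the program

It remains to control accidental heads, and to do so for a superposition of seed sets.

Run the rotations in continuous time $\tau$. Let $\psi_S(\tau)$ be the ideal state, and let $\Phi(\tau)$ be the linear map $|S\rangle\mapsto\psi_S(\tau)$ on the span of the good sets. Let $\mathcal H_S$ be the set of intended heads of the type being read.

Let $\mathrm{Bad}(e,S)$ project onto "$e$ is not a head" if $e\in\mathcal H_S$, and onto "$e$ is not quiet" otherwise. For fixed $e$, group the good sets into *classes* according to their seeds within $10\ell$ of $e$. There are $e^{O(\log^3L)}$ classes, and the class determines the program's action near $\Gamma_r(e)$.

**Lemma 5.** *If $\psi$ lies in the span of the $\psi_S(\tau)$ of one class, then $\|\mathrm{Bad}(e,S)\psi\|\le e^{-\Omega(t)}\|\psi\|$.*

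*Proof.* A gate in progress acts near $O(1)$ axis-parallel segments, whereas loops run diagonally. It affects only $O(1)$ edges of $\Gamma_r(e)$, which we discard.

*Robot types.* An intended head has $b=1$ on all remaining edges. For any other $e$, call a site *exceptional* in the following cases:

- it is an endpoint of the loop of an intended head;
- it is within $O(1)$ of a seed's loop or of a robot's loop of another size;
- a scout is being read, and the site lies in the bounding box of a worker.

The loop $\Gamma_r(e)$ meets at most one loop from the first two cases, and at most one worker. By the overlap bounds, at most $4r+O(r/K)+O(1)$ of its edges have both endpoints exceptional. This is less than $0.6$ of the loop.

The other sites of the loop are in fixed $X$-basis states, or belong to $O(1)$ groups with a common $Z$ value. So on these sites $\psi$ is supported on $O(1)$ orthogonal product states. In each of them, the $Y$ outcomes are independent fair signs.

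Condition on the exceptional outcomes and fix a sign pattern. The mean of $m_e$ is then at most $0.6$ in absolute value, and each of the $O(r)$ independent signs changes $m_e$ by $O(1/r)$. By the bounded-differences inequality, $|m_e|\ge0.7$ has probability $e^{-\Omega(r)}$. Sum over the $L^{O(1)}$ sign patterns.

*The seed type.* Discard also the $O(r_0/K)$ edges near scouts under construction. The remaining $b$ have the law given by a bounded-depth circuit on a fixed product state. They therefore split into $O(1)$ families of independent variables.

By (5), an intended head has mean at least $0.98\mu$ in absolute value. By (5) and the overlap bound, any other loop has mean at most $0.6\mu$ in absolute value, under every sign pattern. Hoeffding's inequality and a union bound complete the proof. ∎

Let $H$ be the expression in use at time $\tau$, and let $H_S$ be the ideal generator (2) for $\mathcal H_S$. Write $\sigma_e=\sum_gg(\sigma)$ for the sum over the frames of $e$. Let $\Pi_e$ project onto "$e$ is a head", and put $H_*=\sum_e\sigma_e\Pi_e$. For a unit vector $c$,
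$$\sum_Sc_S(H-H_S)\psi_S=(H-H_*)\Phi c+\sum_e\sigma_e\sum_Sc_S\big(\Pi_e-\mathbf 1[e\in\mathcal H_S]\big)\psi_S .\tag8$$

In the second term, each bracket is, up to sign, a subprojector of $\mathrm{Bad}(e,S)$. Each partial sum $\sum c_S\psi_S$ has norm at most $\|\Phi\|$, so Lemma 5 applies class by class.

In the first term, $H-H_*$ has norm $L^{O(1)}$ and vanishes on clean configurations, by Lemma 2. An unclean configuration has an edge that is neither a head nor quiet, or it has two nearby heads. For every $S$, either event implies $\mathrm{Bad}$ at one of the edges involved. Lemma 5 applies again.

Since $t\gg\log^3L$, we obtain
$$\|\Phi'+iH\Phi\|\le e^{-\Omega(t)}\|\Phi\|.$$
By Lemma 4, $\Phi(0)$ is an isometry. The total time is $L\,\mathrm{poly}(t)$. Grönwall's inequality shows that evolution under the expressions agrees with $\Phi$, on the span of the good sets, up to $e^{-\Omega(t)}$.

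Finally, compile each rotation by Lemma 1. The total depth is $C_\delta L\,\mathrm{poly}(t)$, and the total compilation error is below $L^{-1}$. By Lemma 4, the output is within $L^{-1/2+O(\delta)}$ of $\mathcal E$. A measurement therefore lands outside $\mathcal E$ with probability at most $L^{-1+O(\delta)}$. Together with (7), this bounds the expected violated fraction by $L^{-1+O(\delta)}$ and proves the theorem. ∎

## V. Conclusion

For even $M\ge2p+2$, optimal depth-$p$ QAOA on the $M\times M$ torus has approximation ratio $1-p^{-1+o(1)}$. The exponent of the FGG law thus holds in two dimensions, and the locality bound shows that it cannot be improved.

The closest results are the ring theorems [2,3]. Their recent successors treat classical local algorithms on the ring [7] and transverse-field Ising chains [8], and remain one-dimensional. Convergence guarantees for a fixed finite instance [1,9] do not address depth independent of the system size.

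Several of our tools have precedents.

- Computing with pointers under global control goes back to Lloyd and Benjamin [10].
- Vollbrecht and Cirac [11] created pointers at random positions in a translation-invariant chain, using five-level sites and a range of nearest-neighbour interactions.
- Raussendorf [12] used global Clifford pulses, together with the ends of a chain, to address qubits.
- The polynomial calculus of Sec. IV A is standard for Clifford automata [13].
- Filtering is akin to the splitting arguments for QAOA Lie algebras [14].
- Lemma 1 is a standard high-order product formula [15].

The new steps are the creation and reading of heads with only $B$ and $H_C$ on a lattice without boundary, and their use to order domains of size $L$ in depth $L^{1+o(1)}$.

It remains open whether $\varepsilon_p=O(1/p)$. Higher dimensions are also open, because our solid droplets come from a factorization of $a$ that is special to the plane. Unlike the proof in Ref. [2], the proof above has not been machine-checked.
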